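# BLACK-BOX ROBUST LEARNING IS EXHAUSTIVE DYNAMIC IDENTIFICATION BY ENUMERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bārzdiņš conjectured that a class of recursive functions which stays learnable under all effective transformations of the data can be learned by enumeration. For a fixed enumeration, this is known to be false. The present paper proves a version of the conjecture, with its converse, for dynamically generated spaces of hypotheses. A class is called black-box robust if one learner identifies its images under all total continuous operators, where the learner and its hypotheses may consult the operator as an oracle. This holds exactly if the class has an exhaustive generator. Such a generator produces only total hypotheses on data from the class. On every stream of data whatsoever, it produces either a hypothesis that is never refuted or the whole class. Some classes of this kind admit no bound on the number of changes of the space. If only recursive operators are considered, dynamic enumeration still suffices when one learner receives the general recursive operators as black boxes, or receives programs for all operators total on the class. It does not always suffice when the learner receives programs for general recursive operators only.

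## KEYWORDS

Inductive inference, identification by enumeration, dynamic spaces of hypotheses, robust learning, Bārzdiņš' conjecture

## 1. MOTIVATION

A digital assistant that models its user sees behavior only as an interface records it. Interfaces delay some information, merge some, and drop some. A method of user modeling should survive such changes of presentation.

Arnold et al. (2017) propose dynamic identification by enumeration for this kind of modeling. The system searches a list of hypotheses, and the observations determine which list is searched. They formalize the method as the learning type NUM\* and prove that it equals TOTAL, learning in the limit with total hypotheses. Hence it exceeds NUM, learning on one fixed list.

Two matters remain unsettled by this result. First, the standard witness for the gain consists of functions whose first value is a program for themselves. Dropping that value destroys learnability, so the gain might depend on a convenient coding. Second, further learning types lie above TOTAL, so a stronger method might survive changes of presentation as well.

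This paper settles both matters for learners that must cope with every continuous interface given as a black box. Dynamic enumeration is all that such learners can do, and static enumeration is not enough. One further property of the generator, stated without reference to interfaces, characterizes the learnable classes.

## 2. ENUMERATION, SELF-DESCRIPTION, AND ROBUSTNESS

Identification by enumeration is due to Gold (1967). Bārzdiņš suspected that its apparent limitations come from self-describing examples. He proposed to exclude them by requiring that all effective images of a class be learnable, and conjectured that only subclasses of enumerable classes would remain (see Zeugmann, 1986).

Fulk (2011), in work first presented in 1990, refuted the conjecture. Jain, Smith and Wiehagen (2001) exhibited a rich structure of robustly learnable classes. They also studied uniform robustness, where the learner receives a program for the operator. Case et al. (2004) proved that uniformly robust classes are consistently learnable. This is a necessary condition only. Jain and Stephan (2003) survey the area.

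The closest earlier characterization is by Ott and Stephan (2002). One learner identifies all primitive recursive images of a class, without being told the operator, exactly if the class is in NUM. That requirement eliminates the counterexamples to the conjecture. The notion studied below admits classes outside NUM and determines which ones.

In online learning, Kalociński and Steifer (2025) and Lu (2026) characterize learners that are defined on all inputs by static enumerations. Like the proof below, their arguments extract hypotheses from locking sequences (Blum and Blum, 1975). Here the learner is locked on a target together with an arbitrary second sequence, and one of the two is then reconstructed.

## 3. UNIQUE SELLING PROPOSITION

Three questions organize the paper.

*Question 1 concerns principles.* Which classes can one learner identify through every continuous black-box channel? Section 5 shows that they are exactly the classes with an exhaustive generator. This is the main result.

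*Question 2 concerns dynamics.* Do such classes really need changing spaces of hypotheses? Section 6 presents one for which no finite set of observations, taken from a member, reduces the remaining candidates to an enumerable class.

*Question 3 concerns assumptions.* What remains if only recursive operators are admitted? Section 7 proves membership in NUM\* under two such readings of robustness. It also shows that classical uniform robustness does not imply membership in NUM\*. Black-box robustness is therefore strictly stronger than the classical notion, and no characterization of the latter is claimed.

## 4. GENERATORS AND CHANNELS

### 4.1 Notions and Notations

Recursion theory follows Rogers (1967). An acceptable numbering $\varphi$ is fixed, and $\varphi^X$ is its version with oracle $X$. Throughout, $C$ is a class of total recursive functions on $\mathbb N$. The set of finite sequences is $\mathbb N^*$, and $\preceq$ is the prefix relation. We write $h[n]=(h(0),\dots,h(n-1))$. For a partial function, this is defined if all its entries are.

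A learner *identifies* $g$ if its outputs on $g[0],g[1],\dots$ are defined and converge to a program for $g$. A class is in NUM if it is contained in the class computed by a recursively enumerable (r.e.) set of total programs.

A class $C$ is in NUM\* (Arnold et al., 2017) if some partial recursive map sends finite data to indices of enumerations such that the following holds for every $f\in C$, presented in any order.

- Every enumeration produced consists of total functions, one of which agrees with the data.
- The indices stabilize.
- The final enumeration contains $f$.

It is convenient to reveal a value by answering the questions "is it 0?", "is it 1?", and so on. The *code* of a finite or infinite sequence $\sigma$ is
$$\hat\sigma=0^{\sigma(0)}1\,0^{\sigma(1)}1\cdots .$$
A *stream* is any infinite binary sequence. For a binary word or stream $z$, let $\operatorname{dec}(z)$ be the longest sequence whose code is a prefix of $z$. If a stream ends in zeros, its decoding is finite.

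A program $i$ is *sound with* a stream $z$ if every defined $\varphi_i[k]$ is a prefix of $\operatorname{dec}(z)$.

### 4.2 Exhaustive Generators

A *generator* is an r.e. set $G$ of pairs $(w,i)$ of a binary word and a program. The pair says that hypothesis $i$ is released once $w$ has been observed. For a stream $z$, put
$$G(z)=\{\,i : (w,i)\in G\text{ for some }w\preceq z\,\}.$$

Three requirements are of interest.

**(G1) Totality.** For every $f\in C$, all programs in $G(\hat f)$ are total.

**(G2) Completeness.** Every $f\in C$ has a program in $G(\hat f)$.

**(G3) Exhaustiveness.** For every stream $z$, the set $G(z)$ contains a program sound with $z$, or it contains programs for all members of $C$.

An *exhaustive generator for $C$* is one that satisfies (G1) and (G3). It also satisfies (G2), since a total program sound with $\hat f$ computes $f$.

Requirement (G3) keeps one feature of Gold's method. Whatever the data are, the search either meets a hypothesis that is never refuted or runs through the entire class. Every class in NUM has an exhaustive generator, which releases the whole enumeration on the empty word.

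**Lemma 1:** $C\in$ NUM\* if and only if some generator satisfies (G1) and (G2).

*Proof:* Given a map witnessing NUM\*, pair each $w$ having nonempty decoding with every program in the enumeration produced on $\operatorname{dec}(w)$.

Conversely, given $G$ and $n$ data items, enumerate $G$ for $n$ steps. Take the first pair $(w,i)$ such that the data confirm $w\preceq\hat f$ and $\varphi_i$ agrees with the data. The second test terminates by (G1). Output an index of the constant enumeration of $i$. If there is no such pair, output a fixed enumeration of the eventually zero functions. The choice converges to the first pair with $w\preceq\hat f$ and $\varphi_i=f$, which exists by (G2). □

### 4.3 Black-Box Robustness

A *channel* is a map $\theta:\mathbb N^*\to\mathbb N^*$ that preserves $\preceq$ and satisfies $|\theta(h[n])|\to\infty$ for every $h\in\mathbb N^{\mathbb N}$. Let $\Theta(h)$ be the limit of the sequences $\theta(h[n])$. Channels represent the total continuous operators, and recursive channels represent the general recursive operators.

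**Definition:** $C$ is *black-box robust* if there is an oracle machine $M$ with the following property. For every channel $\theta$ and every $f\in C$, the outputs $M^\theta(\Theta(f)[n])$ are defined and converge to some $p$ with $\varphi^\theta_p=\Theta(f)$.

A channel may lose information, so the learner is asked only for the observable function $\Theta(f)$.

For comparison, let $\Psi_e(h)=\varphi_e^h$. A class $C$ is *uniformly robust* if there is a machine $M$ such that $M(e,\cdot)$ identifies every member of $\Psi_e(C)$ whenever $\Psi_e$ is total on $\mathbb N^{\mathbb N}$.

Let $\theta_e(\sigma)$ be the initial segment of output that $\Psi_e$ produces from $\sigma$ within $|\sigma|$ steps. If $\Psi_e$ is total, $\theta_e$ is a recursive channel for it. Hence black-box robustness implies uniform robustness. It amounts to uniform robustness relative to every oracle, with one machine serving all oracles.

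## 5. THE POWER OF EXHAUSTIVE DYNAMIC IDENTIFICATION BY ENUMERATION

### 5.1 From Generators to Learners

**Proposition 1:** If $C$ has an exhaustive generator $G$, then $C$ is black-box robust. The learner can be chosen to perform identification by enumeration on a growing list of hypotheses, all of which are total on data from $\Theta(C)$.

*Proof:* Fix a channel $\theta$, a member $f\in C$, and $g=\Theta(f)$. Call $\sigma\in\mathbb N^*$ *refuted* if $\theta(\sigma)\not\preceq g$. Call a binary word *excluded* if its decoding is refuted. Extensions of excluded words are excluded, and no prefix of $\hat f$ is excluded.

A *cover* is a finite set $P\subseteq G$ such that, for some $\ell$, every binary word of length $\ell$ is excluded or extends the first component of a pair in $P$. A fixed procedure enumerates the covers from $\theta$ and $g$.

To a cover $P$, attach the following oracle program $p_P$. On input $x$, it searches for $(w,i)\in P$ and $k$ such that $\varphi_i[k]$ is defined and $|\theta(\varphi_i[k])|>x$. It outputs the entry of $\theta(\varphi_i[k])$ at position $x$.

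*Every cover gives a total hypothesis.* Since $\hat f[\ell]$ is not excluded, $P$ contains a pair $(w,i)$ with $w\preceq\hat f$. By (G1), $\varphi_i$ is total. So the search succeeds for every $x$.

*Some cover gives a correct hypothesis.* Let $z$ be a stream without an excluded prefix. By (G3), choose $(w_z,i_z)\in G$ with $w_z\preceq z$ such that $i_z$ is sound with $z$ or computes $f$. In both cases, no defined $\varphi_{i_z}[k]$ is refuted.

The excluded words and the words $w_z$ determine an open cover of the compact space of streams. Thus finitely many of the chosen pairs form a cover $P$. Every value that $p_P$ can find agrees with $g$, so $p_P$ computes $g$.

On data $g[n]$, the learner runs the enumeration of covers for $n$ steps, stopping early if it needs further data. It outputs the first listed $p_P$ that agrees with $g[n]$, or a fixed total program if there is none. It converges to the first correct program in the list. □

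### 5.2 Interrogating a Learner

For the converse, let $M$ witness the black-box robustness of $C$. Only special channels are needed.

A *labeling* $T$ assigns a bit to every nonempty sequence in $\mathbb N^*$. It determines the channel
$$\theta_T(\sigma)=\big(T(\sigma[1]),\dots,T(\sigma[|\sigma|])\big)$$
with operator $\Theta_T$. Since $T$ and $\theta_T$ compute each other uniformly, we regard $T$ as the oracle.

Let $B_n$ be the finite set of nonempty sequences of length at most $n$ with all entries below $n$. We may assume that $M$ always halts, and that on inputs of length $n$ it queries only $B_n$. To arrange this, return the original output on the longest prefix for which the original computation halts within $n$ steps and queries only $B_n$. Return 0 if there is no such prefix. Limits are preserved.

A *state* is a triple $s=(n,t,y)$ with $t:B_n\to\{0,1\}$ and $y\in\{0,1\}^n$. Write $M(s)$ for the output on $y$ with labels $t$. A state *extends* $s$ if its labels and its word extend those of $s$. The same term is used for a pair $(T,Y)$ of a labeling and an infinite binary sequence.

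A finite or infinite sequence $Z$ *fits* $s$ if $t(\sigma)=y(|\sigma|-1)$ for all $\sigma\preceq Z$ in $B_n$. It *fits* $(T,Y)$ if $T(\sigma)=Y(|\sigma|-1)$ for all nonempty finite $\sigma\preceq Z$. For infinite $Z$, the latter means $\Theta_T(Z)=Y$.

A state $s$ *locks* $(f,Z)$ if both sequences fit $s$, and $M(s')=M(s)$ for every extension $s'$ that both fit.

**Lemma 2:** For every $f\in C$ and every finite or infinite $Z$, some state locks $(f,Z)$. Suppose $s=(n,t,y)$ does so, $(T,Y)$ extends $s$, and both $f$ and $Z$ fit $(T,Y)$. Then $M^T(Y[k])=M(s)$ for all $k\ge n$, and $\varphi^T_{M(s)}=Y$.

*Proof:* Both sequences fit the state with $n=0$. If no state locks them, there is an infinite chain of proper extensions, all fitted by both, with a change of hypothesis at every step. Its union is a pair $(T,Y)$ with $Y=\Theta_T(f)$ on which $M$ diverges. This is impossible.

For the second claim, both sequences fit every state obtained by restricting $(T,Y)$. Hence $M^T$ keeps the hypothesis $M(s)$ on $Y=\Theta_T(f)$ from length $n$ on, and this hypothesis must be correct. □

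Next, a state is turned into a device that answers yes/no questions. Let $s=(n,t,y)$, let $m>n$, and let $\chi:\mathbb N^m\to\{0,1\}$. Define
$$
T_\chi(\sigma)=
\begin{cases}
t(\sigma)&\text{if }\sigma\in B_n,\\
y(|\sigma|-1)&\text{if }|\sigma|\le n\text{ and }\sigma\notin B_n,\\
\chi(\sigma)&\text{if }|\sigma|=m,\\
0&\text{otherwise.}
\end{cases}
$$
For a bit $v$, put $Y_v=y\,0^{m-n-1}\,v\,0^\infty$.

The procedure $\pi_{s,m}(\chi)$ uses $\chi$ as an oracle. It dovetails two searches and answers according to the first that succeeds.

- If $\varphi^{T_\chi}_{M(s)}(m-1)$ converges to a bit, answer that bit.
- If $M^{T_\chi}(Y_v[k])\ne M(s)$ for some bit $v$ and some $k\ge n$, answer $1-v$.

**Lemma 3:**

(i) If some member of $C$ fits $s$, then $\pi_{s,m}(\chi)$ halts for all $m>n$ and all $\chi$.

(ii) Let $s$ lock $(f,Z)$, where $f\in C$. If $\chi(f[m])=v$, and either $|Z|<m$ or $\chi(Z[m])=v$, then $\pi_{s,m}(\chi)=v$.

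*Proof:* (i) If $c\in C$ fits $s$, then $\Theta_{T_\chi}(c)=Y_v$ with $v=\chi(c[m])$. Either $M$ abandons $M(s)$ on $Y_v$, or $M(s)$ is correct for $Y_v$. So one search succeeds.

(ii) Both sequences fit $(T_\chi,Y_v)$. By Lemma 2, the first search yields $v$. The second can succeed only on $Y_{1-v}$, and then it yields $v$ as well. □

### 5.3 Reconstructing One of Two Sequences

Suppose $\pi_{s,m}$ halts for every $\chi$. By König's lemma, its running time is bounded and all its queries lie in a finite set $Q\subseteq\mathbb N^m$. A search finds such a set and the answers for all assignments of bits to it. We call this the *table* of $(s,m)$. If $\pi_{s,m}$ diverges on some $\chi$, the search for the table diverges.

When the table exists, call $\{a,b\}\subseteq\mathbb N^m$ a *carrier* if $\pi_{s,m}(\chi)=v$ whenever $\chi(a)=\chi(b)=v$. Any two carriers intersect. Otherwise some $\chi$ would be 0 on one and 1 on the other.

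A *frame* is a triple $j=(s,\alpha,\beta)$, where $s=(n,t,y)$ is a state and $\alpha\ne\beta$ are sequences of a common length $r>n$. Its *mirror* is $\bar j=(s,\beta,\alpha)$. For $m>r$ such that the table of $(s,m)$ exists, put
$$L_{j,m}=\{\,a\in\mathbb N^m:\ \alpha\preceq a,\text{ and }\{a,b\}\text{ is a carrier for some }b\succeq\beta\,\}.$$

Sequences outside $Q$ are interchangeable in the carrier condition. Therefore the table decides membership in $L_{j,m}$. If $L_{j,m}$ contains a sequence outside $Q$, it is infinite. So the table also decides whether $L_{j,m}$ is a singleton, and yields its element.

**Lemma 4:** Suppose the table of $(s,m)$ exists. Then $L_{j,m}$ is nonempty exactly if $L_{\bar j,m}$ is. If $L_{j,m}$ has at least two elements, then $L_{\bar j,m}$ has exactly one.

*Proof:* The first claim is immediate. For the second, take carriers $\{a,b\}$ and $\{a',b'\}$ with $a\ne a'$ extending $\alpha$ and $b,b'$ extending $\beta$. They intersect, so $b=b'$. Any further carrier $\{a'',b''\}$ of this form has $a''\ne a$ or $a''\ne a'$. Hence $b''=b$. □

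**Lemma 5:** Let $s$ lock $(f,Z)$, where $f\in C$. Then all tables of $s$ exist, and the following holds.

(i) If $Z$ is finite or $Z=f$, some frame $j$ with state $s$ has $L_{j,m}=\{f[m]\}$ for all $m>r$.

(ii) Otherwise, choose $r>n$ with $f[r]\neq Z[r]$ and let $j=(s,f[r],Z[r])$. Then $f[m]\in L_{j,m}$ and $Z[m]\in L_{\bar j,m}$ for all $m>r$.

*Proof:* The tables exist by Lemma 3(i).

For (i), take $r>n$, with $r>|Z|$ if $Z$ is finite. Let $\alpha=f[r]$, and let $\beta$ be any other sequence of length $r$. By Lemma 3(ii), $\pi_{s,m}(\chi)=\chi(f[m])$ for all $\chi$ and $m>r$. So the carriers are exactly the pairs containing $f[m]$.

For (ii), Lemma 3(ii) says that $\{f[m],Z[m]\}$ is a carrier. □

### 5.4 Main Result

**Proposition 2:** Every black-box robust class has an exhaustive generator.

*Proof:* Classes in NUM have one, so assume $C\notin$ NUM.

For a frame $j=(s,\alpha,\beta)$ and $u>r=|\alpha|$, define a program $A(j,u)$ that produces growing initial segments of its function. It starts with the empty segment. For $m=u,u+1,\dots$, it searches for the table of $(s,m)$. If $L_{j,m}=\{a\}$ and $a$ extends the current segment, $a$ becomes the current segment. Otherwise, the program completes the current segment with zeros.

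Let $G$ consist of all pairs $(w,A(j,u))$ such that $|w|=n^2$ and $\operatorname{dec}(w)$ fits the state $s=(n,t,y)$ of $j$. Codes of sequences in $B_n$ have length at most $n^2$. Hence
$$G(z)=\{\,A(j,u):\ \operatorname{dec}(z)\text{ fits the state of }j\,\}.$$
Requirement (G1) follows from Lemma 3(i).

To prove (G3), fix a stream $z$ and put $Z=\operatorname{dec}(z)$. Assume that

$$\text{no program in }G(z)\text{ is sound with }z.\tag{1}$$

Given $f\in C$, we must find a program for $f$ in $G(z)$. Take a state locking $(f,Z)$ and the frame $j$ from Lemma 5. If $L_{j,m}$ is a singleton for all $m$ from some $u$ on, then $A(j,u)\in G(z)$ computes $f$.

It remains to rule out the other possibility. In that case we are in Lemma 5(ii), and by Lemma 4 the set $L_{\bar j,m}$ is a singleton for infinitely many $m$. Every such singleton is $\{Z[m]\}$. Thus $Z$ is an infinite recursive sequence. We show that this forces $C\in$ NUM.

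Let $J$ be the set of frames $(s',\alpha',\beta')$ such that $Z$ fits $s'$ and $\beta'\preceq Z$. This set is decidable. For $k=(s',\alpha',\beta')\in J$, define a program $D(k)$. It starts with the empty segment. For $m=|\alpha'|+1,|\alpha'|+2,\dots$, it searches for the table of $(s',m)$ and applies the first rule that fits.

1. If $Z[m]\notin L_{\bar k,m}$, complete the current segment with zeros.
2. If $L_{k,m}=\{a\}$, extend the current segment to $a$ if that is possible, and complete it with zeros if not.
3. Otherwise, leave the current segment as it is.

*Every $D(k)$ is total.* There are two ways in which it could fail to be.

First, the search for some table $(s',m)$ might diverge. Then $A(\bar k,m)$ computes the empty function. This program lies in $G(z)$ and is sound with $z$, contrary to (1).

Second, all tables might exist and rule 3 might apply for all $m$ from some $u$ on. For these $m$, we have $Z[m]\in L_{\bar k,m}$, and $L_{k,m}$ is neither empty nor a singleton. Lemma 4 gives $L_{\bar k,m}=\{Z[m]\}$. So $A(\bar k,u)\in G(z)$ computes $Z$, again contrary to (1).

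*Every $f'\in C$ other than $Z$ is computed by some $D(k)$.* Apply Lemmas 2 and 5(ii) to $(f',Z)$ to obtain a frame $k\in J$. Rule 1 never applies, and every singleton in rule 2 is $\{f'[m]\}$. So $D(k)$ produces only initial segments of $f'$. Being total, it computes $f'$.

Thus $Z$ and the programs $D(k)$, $k\in J$, witness $C\in$ NUM. This contradiction proves (G3). □

Propositions 1 and 2 together answer Question 1.

**Theorem:** For every class $C$ of total recursive functions, the following are equivalent.

(a) $C$ is black-box robust.

(b) $C$ has an exhaustive generator.

(c) One oracle machine identifies all images of $C$ under all channels by identification by enumeration on a dynamically generated list of total hypotheses.

In particular, every black-box robust class belongs to NUM\*.

The characterization also shows that a static enumeration suffices in a broad case.

**Corollary:** If $C$ is black-box robust and $\{f(x):f\in C\}$ is infinite for some $x$, then $C\in$ NUM.

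*Proof:* Take the least such $x$. Some $\sigma$ of length $x$ is continued by infinitely many different values in $C$. Every prefix of $z=\hat\sigma0^\infty$ is then a prefix of the code of a member. For an exhaustive generator $G$, the set $G(z)$ is therefore an r.e. set of total programs. None of them is sound with $z$, because $\operatorname{dec}(z)$ is finite. By (G3), they cover $C$. □

The self-describing class $\{f:\varphi_{f(0)}=f\}$ is known to lie in TOTAL but not in NUM. By the corollary, it is not black-box robust. So (G3) cannot be weakened to (G2) in the theorem.

## 6. THE NEED FOR DYNAMIC SPACES OF HYPOTHESES

**Proposition 3:** There is a nonempty black-box robust class $C$ such that, for every initial segment $\sigma$ of a member, the class $\{f\in C:\sigma\preceq f\}$ is not in NUM.

*Proof:* Let $\psi_n(x)=\min(\varphi_n(x),1)$. A *block* is a symbol 2 or 3 followed by a binary word. A block is *true for $n$* if it has one of two forms:

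- $2\,0^x$, where $\psi_n(x)$ is undefined;
- $3\,\psi_n[k]$, where $\psi_n$ is total.

Every $n$ has a true block. Let $C$ consist of all functions $b_0b_1\cdots b_{n-1}\,3\,\psi_n$, where each $b_i$ is true for $i$ and $\psi_n$ is total.

Any initial segment $\sigma$ of a member extends to arbitrarily long sequences $b_0\cdots b_{n-1}$ of true blocks. Every recursive predicate equals $\psi_n$ for infinitely many $n$. Hence every recursive predicate is a tail of a member extending $\sigma$. The tails of a class in NUM form a class in NUM, while the recursive predicates do not. This proves the claim about $\sigma$.

To define a generator, cut $\operatorname{dec}(w)$ in front of each 2 and 3 into blocks numbered $0,1,\dots$. Call $w$ *defective* if one of the following holds:

- $w$ contains $0000$, or $\operatorname{dec}(w)$ starts with 0 or 1;
- a block starting with 2 contains a 1;
- block $n$ is $2\,0^x$, is followed by another block, and $\psi_n(x)$ is defined;
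- block $n$ is $3\,v$, and $\psi_n(x)$ is defined and differs from $v(x)$ for some $x<|v|$.

Defectiveness is r.e. On the word $w$, release:

- all functions $\tau0^\infty$ with $\tau\in\mathbb N^*$;
- all programs for $\tau\psi_n$, one for each $\tau\in\mathbb N^*$, whenever block $n$ starts with 3;
- all programs whatsoever, if $w$ is defective.

Prefixes of codes of members are not defective, and their blocks starting with 3 refer to total $\psi_n$. So (G1) holds.

For (G3), only streams $z$ without a defective prefix need attention. Their decoding is infinite. Suppose it has a last block, with number $n$. If this block starts with 2, the decoding has the form $\tau0^\infty$. If it starts with 3, a released program for some $\tau\psi_n$ is sound with $z$. If instead there are infinitely many blocks, then block $n$ starts with 3 whenever $\psi_n$ is total, and all members of $C$ are released. □

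This answers Question 2. Take any map witnessing that this class is in NUM\*. After any initial segment of a member, some continuation within the class forces a change of the space. Hence no finite or ordinal bound limits the number of changes.

## 7. ROBUSTNESS UNDER RECURSIVE OPERATORS

### 7.1 Recursive Black Boxes

**Proposition 4:** If one oracle machine meets the definition of black-box robustness for all recursive channels, then $C\in$ NUM\*.

*Proof:* Lemma 2 holds for $Z=f$ and recursive $T$, because the chain in its proof can then be found by an effective search. Consequently, Lemma 3 holds for $Z=f$ and recursive $\chi$.

For a state $s=(n,t,y)$ and $u>n$, define a program $A'(s,u)$ that starts with the empty segment. For $m=u,u+1,\dots$, it runs $\pi_{s,m}$ on the constant function 0 and records the finite set $Q$ of queries. Then it runs $\pi_{s,m}$ on the characteristic function of $\{a\}$ for each $a\in Q$. If exactly one $a$ gives the answer 1 and this $a$ extends the current segment, $a$ becomes the current segment. Otherwise, the program completes the segment with zeros.

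Release $A'(s,u)$ on the words $w$ of length $n^2$ whose decoding fits $s$. Lemma 3(i) gives (G1).

If $s$ locks $(f,f)$, then $\pi_{s,m}(\chi)=\chi(f[m])$ for all recursive $\chi$. So $f[m]\in Q$, since changing the value at $f[m]$ changes the answer. Thus $A'(s,u)$ computes $f$. This is (G2), and Lemma 1 applies. □

### 7.2 Operators That Are Total on the Class

Call $\Psi_e$ *admissible for $C$* if $\Psi_e(f)$ is total for every $f\in C$. The next proof uses an operator that knows its own learner through the recursion theorem, a device also used by Case et al. (2004). Its diagonal step is that of the non-union theorem (Blum and Blum, 1975).

**Proposition 5:** Suppose there is a machine $M$ such that $M(e,\cdot)$ identifies every member of $\Psi_e(C)$ whenever $\Psi_e$ is admissible for $C$. Then $C\in$ NUM\*.

*Proof:* By slowing down, assume that $M$ is total. The identity operator yields a total learner $N$ for $C$.

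Fix $\rho\in\mathbb N^*$ and put $d=N(\rho)$. By the recursion theorem with parameters, the following construction may use the index $e=e(\rho)$ of the operator that it defines.

A process builds a binary word $y$, initially empty. In round $k=0,1,\dots$, it dovetails two searches. The first success ends the round.

(a) If $\varphi_d[k+1]$ is defined, append 0 to $y$.

(b) If $\varphi_{M(e,y0^\ell)}(|y|+\ell)=0$ for some $\ell$, append $0^\ell1$. This is called a *strike*.

Let $y_t$ be the word after $t$ computation steps. A function $h$ *leaves at $t$* if $t\ge|\rho|$ is least such that $\rho\not\preceq h$ or $N(h[t])\ne d$. Put $\Psi_e(h)=y_t0^\infty$ if $h$ leaves at $t$, and $\Psi_e(h)=\lim_t y_t$ if it never leaves. To compute the value at $x$, wait until $h$ leaves or $|y_t|>x$.

If $f\in C$ never leaves, then $\varphi_d=f$, so every round ends. Hence $\Psi_e$ is admissible. Moreover, if such an $f$ exists, there are only finitely many strikes. Each strike exhibits a new prefix of $\Psi_e(f)$ on which $M(e,\cdot)$ outputs a wrong program.

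Let $H(\rho,u)$ copy the values $\varphi_d(0),\varphi_d(1),\dots$ in order while watching the process. If a strike occurs after time $u$, it sets all values not yet copied to 0. Release $H(\rho,|\sigma|)$ on $\hat\sigma$ whenever $\rho\preceq\sigma$ and $N(\sigma[t])=d$ for $|\rho|\le t\le|\sigma|$.

For (G2), let $f\in C$. Choose $\rho\preceq f$ beyond the last change of hypothesis of $N$, and $u\ge|\rho|$ beyond the last strike. Then $H(\rho,u)$ computes $f$ and is released on the code of $f[u]$.

For (G1), let $c\in C$ extend $\sigma$, let $u=|\sigma|$, and suppose the released program $H(\rho,u)$ is not total. Then $\varphi_d$ is not total, and no strike occurs after time $u$. So the process stays in some round forever, with a final word $y$.

Since $\varphi_d\ne c$, the function $c$ leaves at some time $t>u$. Only zeros are appended after $t$, so $\Psi_e(c)=y_t0^\infty=y0^\infty$. The learner $M(e,\cdot)$ identifies this function. Therefore search (b) succeeds in the final round, a contradiction. Lemma 1 completes the proof. □

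### 7.3 The Limit of the Enumeration Principle

**Proposition 6:** Some uniformly robust class is not in NUM\*.

*Proof:* For each $i$, a construction extends a binary word $\tau$, initially $0^i1$, in phases $k=0,1,\dots$. At the start of phase $k$, it defines $c_{i,k}=\tau\,2\,0^\infty$. Then it dovetails two searches.

(a) Look for an untreated pair $(e,\ell)$ with $e\le\ell\le k$, a binary word $\tau'\succeq\tau$, and a number $x$ such that $\theta_e(\tau')$ and $\theta_e(c_{i,\ell}[x])$ are incomparable. On success, replace $\tau$ by $\tau'$, mark $(e,\ell)$ as treated, and restart both searches.

(b) Wait for $\varphi_i(\langle k,|\tau|\rangle)$ to converge. On success, append to $\tau$ a bit different from this value and enter the next phase.

If there are infinitely many phases, $\tau$ converges to a recursive function $d_i$. Let $C$ consist of $0^\infty$ and all $c_{i,k}$ and $d_i$ that are defined.

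*The class is not in NUM\*.* Search (a) succeeds only finitely often in each phase. So if $\varphi_i$ is total, $d_i$ exists and differs from $x\mapsto\varphi_i(\langle k,x\rangle)$ for every $k$. Hence $C\notin$ NUM.

Every initial segment of a member is an initial segment of some $c_{i,k}$. So the prefixes of codes of members form an r.e. set. A generator with (G1) and (G2), applied to all these prefixes, would witness $C\in$ NUM. By Lemma 1, $C\notin$ NUM\*.

*The class is uniformly robust.* Let $\Psi_e$ be total on $\mathbb N^{\mathbb N}$, let $f\in C$, and let $g=\Psi_e(f)$.

Define a program $P_i$ as follows. On input $x$, it searches for a word $\tau$ reached in construction $i$ and a length $\lambda\ge|\tau|$ such that $\theta_e$ yields one and the same value at position $x$ on all binary extensions of $\tau$ of length $\lambda$. It outputs that value. The words $\tau$ form a chain, so the value does not depend on which witness is found.

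Suppose $f$ starts with $0^i1$ and is not one of the $c_{i,k}$ with $k<e$. We claim that $P_i$ computes $g$ or converges to a value different from $g(x)$ at some $x$.

If $d_i$ exists, $P_i$ computes the total function $\Psi_e(d_i)$, and the claim holds. Otherwise there are a last phase and a final word $\tau$, and $f=c_{i,k}$ for some $k\ge e$. If $(e,k)$ has been treated, $\theta_e(\tau)$ disagrees with $g$, and so does $P_i$. If it has not, every infinite binary extension of $\tau$ has the image $g$, and $P_i$ computes $g$ by compactness. The claim is proved.

Suppose further that $P_i(x)\ne g(x)$, with witnesses $\tau$ and $\lambda$. The function $d_i$ and all $c_{i,k}$ with $k\ge\lambda$, where defined, begin with a binary extension of $\tau$ of length $\lambda$. Their images have the value $P_i(x)$ at $x$. So $f=c_{i,k}$ for some $k<\lambda$.

Given $e$ and the data of $g$, the learner collects a list of programs. It begins with one for $\Psi_e(0^\infty)$. On first finding a $\mu$ with $\theta_e(0^\mu)\not\preceq g$, it does the following for each $i<\mu$.

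- It adds $P_i$ and programs for $\Psi_e(c_{i,k})$, $k<e$.
- On first finding a disagreement between $P_i$ and $g$, with witness length $\lambda$, it adds programs for $\Psi_e(c_{i,k})$, $k<\lambda$.

A program referring to an undefined $c_{i,k}$ computes the empty function. The list is finite, and by the above it contains a program for $g$.

The learner now uses the standard amalgamation technique (see Case and Smith, 1983). It deletes every listed program found to contradict the data. It conjectures the program that runs the remaining ones in parallel and returns the first value obtained. These conjectures converge to a program for $g$. □

Table 1 collects the answers to Questions 1 and 3. In every row, a single learner must serve all operators.

| Operators | Given to the learner as | Result |
|---|---|---|
| total continuous | oracle | robust exactly if there is an exhaustive generator |
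| general recursive | oracle | robust classes are in NUM\* |
| recursive, total on the class | program | robust classes are in NUM\* |
| general recursive | program | some robust class is outside NUM\* |

Table 1. Robustness and Dynamic Identification by Enumeration

## 8. CONCLUSION

For learners that face arbitrary continuous channels as black boxes, Bārzdiņš' expectation is correct once the enumeration may depend on the data. Every such learner can be replaced by identification by enumeration, with a single exhaustive generator supplying the hypotheses for all channels. Conversely, every exhaustive generator yields such a learner.

The resulting classes lie strictly between NUM and NUM\*. So the advantage of dynamic over static enumeration found by Arnold et al. (2017) does not rest on coding alone. Part of it survives every continuous change of presentation, and exhaustiveness determines exactly which part.

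Classical uniform robustness, where the learner may read the program of a general recursive operator, reaches beyond NUM\*. Its exact characterization is not obtained here.
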